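# WHEN IS AN AVERAGED STEP FOR TWO ACCRETIVE OPERATORS A SINGLE RESOLVENT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration of Wang, Chebbi and Xu for a common zero of two m-accretive operators applies mappings of the form $T=\alpha I+(1-\alpha)[\beta J_r^A+(1-\beta)J_s^B]$. We ask when $T$ is the resolvent of one m-accretive operator. On a real Banach space $E$ of dimension at least two, this holds for all $A,B,\beta,r,s$ exactly when $\alpha$ is at least a threshold $\alpha_*(E)\in[0,1]$. In dimension at least three, the threshold is zero if and only if $E$ is a Hilbert space. We determine it for the real spaces $L^p$, $1<p<\infty$; it equals $1/4$ for $p=4$ and $p=4/3$. We also characterize the spaces with $\alpha_*(E)<1$ by an approximate symmetry of the duality mapping. This property is strictly stronger than uniform convexity together with uniform smoothness, and all $\theta$-Hilbertian spaces with $\theta>0$ have it.

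2020 *Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B20, 46C15.

*Key words and phrases.* Accretive operator, resolvent average, firmly nonexpansive mapping, proximal point algorithm, duality mapping, complex interpolation.

## 1. Introduction

Throughout, $E$ denotes a real Banach space of dimension at least two, and
$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}$$
is its duality mapping. An operator $A\subset E\times E$ is called accretive when any two pairs $(x,u),(y,v)\in A$ satisfy $\langle u-v,j\rangle\ge0$ for some $j\in J(x-y)$. It is m-accretive when, in addition, $I+rA$ is onto for every $r>0$. By a *resolvent* we mean a mapping $J_r^A=(I+rA)^{-1}$ with $A$ m-accretive and $r>0$. It is nonexpansive, and its fixed points are the zeros of $A$. The standard way to approximate a zero is the proximal point algorithm
$$x_{n+1}=J_{r_n}^Ax_n,\tag{1.1}$$
studied by Rockafellar [16] in Hilbert spaces and by Bruck and Reich [7] in Banach spaces.

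To find a common zero of several operators, Zegeye and Shahzad [19] used a fixed convex combination of the identity and their resolvents. Wang, Chebbi and Xu [18] pointed out that this merges the family into one nonexpansive mapping. In order to treat the resolvents of two operators individually, they proposed the scheme
$$\begin{cases}y_n=\beta_nJ_{r_n}^Ax_n+(1-\beta_n)J_{s_n}^Bx_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n.\end{cases}\tag{1.2}$$
Under conditions on the parameters, they proved weak convergence to a common zero, if there is one, in uniformly convex spaces with Opial's property or a Fréchet differentiable norm.

Their distinction suggests a question. Is a step of (1.2) really different from a step of (1.1)? In other words, is
$$T=\alpha I+(1-\alpha)\big[\beta J_r^A+(1-\beta)J_s^B\big]\tag{1.3}$$
the resolvent of a third m-accretive operator?

In a Hilbert space it always is. The third operator is the *resolvent average*, studied by Bauschke, Moffat and Wang [5], Wang and Bauschke [17], and Bartz, Bauschke, Moffat and Wang [3]. Its existence reflects the fact that the resolvents on a Hilbert space are exactly the mappings $(I+N)/2$ with $N$ nonexpansive. In Banach spaces, resolvents are the firmly nonexpansive mappings of Bruck [6], and they are treated alongside the averaged mappings as a separate class [1, 7]. We know of no earlier determination of the spaces or weights for which (1.3) is a resolvent.

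Call a pair $(\alpha,\beta)\in[0,1]\times(0,1)$ *reducible* on $E$ if (1.3) is a resolvent for all $r,s>0$ and all m-accretive $A,B$ with a common zero. We shall see that the numbers $\alpha$ for which $(\alpha,\beta)$ is reducible for every $\beta$ form an interval $[\alpha_*(E),1]$. Our purpose is to study this threshold.

We prove that $\alpha_*(E)<1$ if and only if there is a constant $K\ge1$ such that
$$1-\langle y,f\rangle\le K\big(1-\langle x,g\rangle\big)\quad\text{whenever }\|x\|=\|y\|=1,\ f\in J(x),\ g\in J(y).\tag{1.4}$$
These are also exactly the spaces in which every sufficiently averaged nonexpansive mapping is a resolvent. In dimension at least three, $\alpha_*(E)=0$ characterizes Hilbert spaces. For real $L^p$ with $1<p<\infty$ we find the exact threshold. For example, (1.2) with constant parameters is always a proximal point algorithm in $L^4$ when $\alpha\ge1/4$, and this is false for every smaller $\alpha$. Finally, we verify (1.4) in Pisier's $\theta$-Hilbertian spaces, while it fails in a plane satisfying all the hypotheses of [18].

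Condition (1.4) is a version for norms of a known condition on convex functions, namely that the Bregman distance be comparable to its transpose. That condition occurs in optimization [4], and it is related to the engulfing property in the theory of the Monge–Ampère equation [10]. Our use of extremal analytic functions to compare points of a unit sphere follows an idea found in Daher [9].

Section 2 collects the known facts about orthogonality, resolvents and interpolation that we need. Section 3 contains the results and their proofs.

## 2. Preliminaries

A *norming functional* of $x\ne0$ is an element of $J(x/\|x\|)$. We write $w\perp h$ (Birkhoff–James orthogonality) if $\|w\|\le\|w+th\|$ for all real $t$. For $z\in E$ we put
$$S(z)=\{w\in E:\ \|w\|\le\|w+t(z-w)\|\ \text{for all }t\ge0\}.$$
In a Hilbert space, $S(z)$ is the closed ball with diameter $[0,z]$.

**Lemma 2.1** ([11, 13]). *We have $w\in S(z)$ if and only if $\langle z-w,j\rangle\ge0$ for some $j\in J(w)$. We have $w\perp h$ if and only if $\langle h,j\rangle=0$ for some $j\in J(w)$.*

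**Lemma 2.2** ([7]). *A mapping $T:E\to E$ is a resolvent if and only if $Tx-Ty\in S(x-y)$ for all $x,y\in E$.*

Indeed, the condition says that $C=\{(Tx,x-Tx):x\in E\}$ is accretive, and an accretive operator with $I+C$ onto is m-accretive [2].

**Lemma 2.3** ([12]). *Suppose that $\dim E\ge3$, and that $u\perp z$ and $v\perp z$ always imply $u+v\perp z$. Then $E$ is a Hilbert space.*

The remaining facts are needed only for Theorem 3.10 and Corollary 3.11. Let $\|\cdot\|_\zeta$, $|\zeta|=1$, be a measurable family of norms on $\mathbb C^n$. Assume that $k_1(\zeta)|x|\le\|x\|_\zeta\le k_2(\zeta)|x|$, with $\log k_1$ and $\log k_2$ integrable. The interpolated norm at the center of the disc is
$$\|x\|_0=\inf_F\ \operatorname*{ess\,sup}_{|\zeta|=1}\|F(\zeta)\|_\zeta ,\tag{2.1}$$
where $F$ runs over the $\mathbb C^n$-valued analytic functions of the Smirnov class with $F(0)=x$.

**Lemma 2.4** ([8]). *The infimum in (2.1) is attained. With respect to the bilinear pairing on $\mathbb C^n$, the dual of $\|\cdot\|_0$ is the interpolated norm of the family of dual norms.*

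Let $0<\theta\le1$. Following [15], the space $(\mathbb C^n,\|\cdot\|_0)$ is *$\theta$-Euclidean* if $\|\cdot\|_\zeta$ is a Hilbert norm on a set of normalized measure at least $\theta$. An ultraproduct of $\theta$-Euclidean spaces is called *$\theta$-Hilbertian*. When we speak of $\alpha_*$, complex spaces are regarded as real ones.

For a complex Banach space $X$, let $\Delta_X(\varepsilon)$ be the supremum of the norms of $U\otimes I_X$ on $L^2(X)$. Here $U$ runs over the operators that are contractions on $L^1$ and $L^\infty$ and have norm at most $\varepsilon$ on $L^2$.

**Lemma 2.5** ([15, Corollary 6.7]). *If $\Delta_X(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$, then, for some $\theta>0$, $X$ is isomorphic to a quotient of a subspace of an ultraproduct of $\theta$-Hilbertian spaces.*

## 3. The algorithm and its reduction

**Lemma 3.1.** (a) *The set $S(z)$ is closed. If $w\in S(z)$, then $S(z)$ contains the segments $[w,z]$ and $[0,w]$.*

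(b) *If $w\in S(z)$, then $w=Pz$ for a resolvent $P$ that is a nonnegative multiple of a bounded linear projection.*

(c) *The adjoint of a linear resolvent on $E$ is a resolvent on $E^*$.*

*Proof.* (a) Closedness is clear. The convex function $t\mapsto\|w+t(z-w)\|$ is nondecreasing on $[0,\infty)$, which gives $[w,z]\subset S(z)$. Let $j\in J(w)$ satisfy $\langle z-w,j\rangle\ge0$. For $0\le\sigma\le1$ we have $\sigma j\in J(\sigma w)$ and $\langle z-\sigma w,\sigma j\rangle\ge0$, so $\sigma w\in S(z)$.

(b) If $w=0$, take $P=0$. Otherwise, with $j$ as above, $Qx=\langle x,j\rangle w/\|w\|^2$ defines a projection of norm one. Every such projection is a resolvent, because $Qx=Q(Qx+t(x-Qx))$. Put $\sigma=\|w\|^2/\langle z,j\rangle\in(0,1]$. By (a), $P=\sigma Q$ is a resolvent, and $Pz=w$.

(c) Let $P$ be a linear resolvent, and put $M_t=tI+(1-t)P$ for $0<t\le1$. Then $\|Px\|\le\|M_tx\|$, and hence $t\|x\|\le2\|M_tx\|$. Since $M_1=I$, the method of continuity shows that each $M_t$ is invertible. Thus $\|PM_t^{-1}\|\le1$. As $P$ and $M_t$ commute, taking adjoints gives
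$$\|P^*f\|\le\|P^*f+t(f-P^*f)\|,\qquad f\in E^*,\ 0<t\le1.$$
By convexity this holds for all $t\ge0$. □

The next lemma turns our question into one about the sets $S(z)$.

**Lemma 3.2.** *The pair $(\alpha,\beta)$ is reducible if and only if*
$$\alpha z+(1-\alpha)\big[\beta a+(1-\beta)b\big]\in S(z)\quad\text{for all }z\in E\text{ and }a,b\in S(z).\tag{3.1}$$
*If (3.1) holds, then (1.3) is a resolvent even when $A$ and $B$ have no common zero. If it fails, then for any $r,s>0$ there are bounded linear m-accretive operators $A,B$ and a point $z$ with $Tz\notin S(z)$.*

*Proof.* If (3.1) holds, apply it with $z=x-y$, $a=J_r^Ax-J_r^Ay$ and $b=J_s^Bx-J_s^By$, and use Lemma 2.2.

Suppose that (3.1) fails at $z,a,b$. Choose $P_1,P_2$ as in Lemma 3.1(b), with $P_1z=a$ and $P_2z=b$. For $0<\varepsilon<1$ the operators $R_i=\varepsilon I+(1-\varepsilon)P_i$ are invertible, and they are resolvents by Lemma 3.1(a). Put $A=(R_1^{-1}-I)/r$ and $B=(R_2^{-1}-I)/s$. These are m-accretive and have the common zero $0$. Since $S(z)$ is closed, $Tz\notin S(z)$ for small $\varepsilon$. As $T0=0$, the mapping $T$ is not a resolvent. □

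The point in (3.1) equals $z+\lambda(a-z)+\mu(b-z)$, where $\lambda=(1-\alpha)\beta$ and $\mu=(1-\alpha)(1-\beta)$. By Lemma 3.1(a), condition (3.1) is closed in $(\lambda,\mu)$ and persists when either number is decreased. This justifies the definition of $\alpha_*(E)$. It also shows that a single reducible pair with $\alpha<1$ implies
$$\alpha_*(E)\le1-\min\{\lambda,\mu\}<1.\tag{3.2}$$

**Theorem 3.3.** *The following statements are equivalent.*

(i) *$\alpha_*(E)<1$.*

(ii) *There is $\tau\in(0,1)$ such that $(1-\tau)I+\tau N$ is a resolvent for every nonexpansive $N:E\to E$.*

(iii) *There is $c\in(0,1]$ such that $(1+c)R-cI$ is nonexpansive for every resolvent $R$.*

(iv) *There is $c\in(0,1]$ such that $\|w-ch\|\le\|w+h\|$ whenever $w\perp h$.*

(v) *Condition (1.4) holds for some $K\ge1$.*

*If they hold, then $E$ is uniformly convex and uniformly smooth.*

*Proof.* (ii)⇒(i). Take $N=\beta J_r^A+(1-\beta)J_s^B$.

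(i)⇒(iv). Put $\alpha=\alpha_*(E)$ and $L=24/(1-\alpha)$. We show that $c=1/(2L)$ works. If it does not, then after rescaling there are $w\perp h$ with $\|w\|=1$ and
$$1\le\|w+2Lh\|<\|w-h\|=:1+\delta .$$
The triangle inequality gives $2L\|h\|-1<1+\|h\|$, so $0<\delta\le\|h\|<1/20$. Define
$$z=w-2h,\qquad a=(1+\delta/2)(w-h),\qquad b=(1-2\delta)(w+Lh).$$

Let $f$ be a norming functional of $w-h$. Then $-\langle h,f\rangle=1+\delta-\langle w,f\rangle\ge\delta$. Hence
$$\langle z,f\rangle\ge1+2\delta\ge(1+\delta/2)(1+\delta)=\langle a,f\rangle,$$
and $a\in S(z)$.

Let $g$ be a norming functional of $w+Lh$, and put $\rho=\|w+Lh\|\ge1$. From $\rho+L\langle h,g\rangle=\langle w+2Lh,g\rangle<1+\delta$ we get $\langle h,g\rangle<\delta/L$. Hence
$$\langle z,g\rangle=\rho-(L+2)\langle h,g\rangle\ge\rho-2\delta\ge\langle b,g\rangle,$$
and $b\in S(z)$.

By (3.1) with $\beta=5/6$, the point $v=\alpha z+(1-\alpha)(5a+b)/6$ lies in $S(z)$. It has the form $v=\xi w+\eta h$, where
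$$\xi=1+\frac{(1-\alpha)\delta}{12}>1,\qquad \eta\ge-2\alpha+(1-\alpha)\Big(\frac L{12}-1\Big)=1-\alpha>0 .$$
The segment from $v$ to $z=w-2h$ therefore contains a point $\xi'w$ with $1<\xi'<\xi$. But $\|v\|\ge\xi$, since $w\perp h$. This contradicts $v\in S(z)$.

(iv)⇒(ii). First, $E$ is strictly convex. Otherwise some line meets the unit ball in a nondegenerate segment $[w,w+h]$ contained in the sphere. Then $w\perp h$ and $\|w-ch\|>1=\|w+h\|$, contrary to (iv).

Put $\tau=c/(1+c)$. We claim that
$$\|y\|\le\|x\|\ \Longrightarrow\ \phi(t)=\|x+t(y-x)\|\ \text{ is nonincreasing on }(-\infty,\tau].\tag{3.3}$$
We may assume $x\ne y$. Then $\phi$ has a unique minimizer $t_0$, it is strictly monotone on each side of $t_0$, and $t_0>0$. If $t_0\ge1$, the claim is clear. If $t_0<1$, then (iv) gives
$$\phi\big(t_0-c(1-t_0)\big)\le\phi(1)\le\phi(0).$$
Thus $t_0-c(1-t_0)\ge0$, that is, $t_0\ge\tau$. This proves (3.3). It follows that $(1-\tau)x+\tau y\in S(x)$ whenever $\|y\|\le\|x\|$, and Lemma 2.2 gives (ii).

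(iv)⇒(iii). It suffices to show that $\|(1+c)w-cz\|\le\|z\|$ for $w\in S(z)$. The function $\phi(t)=\|w+t(z-w)\|$ has a minimizer $t_0\le0$, and (iv) gives $\phi(t_0-c(1-t_0))\le\phi(1)$. Since $t_0-c(1-t_0)\le-c\le1$, convexity yields $\phi(-c)\le\phi(1)$, as required.

(iii)⇒(v). Let $x,y,f,g$ be as in (1.4), and put
$$\varepsilon=1-\langle x,g\rangle,\qquad\sigma=1-\langle y,f\rangle\in[0,2],\qquad\eta=c/4 .$$
We prove that $\sigma\le16\varepsilon/c^2$. This is clear if $\varepsilon>\eta$, so let $\varepsilon\le\eta$.

The point $u=(1-\eta)x+\eta y$ satisfies $1\ge\|u\|\ge\langle u,g\rangle\ge1-\varepsilon$. If $e$ is a norming functional of $u$, then
$$\eta\langle y,e\rangle\ge\|u\|-(1-\eta)\ge\eta-\varepsilon .$$
So the norm-one projection $Q=\langle\cdot,e\rangle u/\|u\|$ maps $y$ to $\kappa u$ with $\kappa\ge1-\varepsilon/\eta$. Applying (iii) to $Q$, we obtain
$$\begin{aligned}1\ge\langle(1+c)Qy-cy,f\rangle&=(1+c)\kappa(1-\eta\sigma)-c(1-\sigma)\\&\ge(1+c)(1-\varepsilon/\eta-\eta\sigma)-c+c\sigma .\end{aligned}$$
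Thus $(c-(1+c)\eta)\sigma\le(1+c)\varepsilon/\eta$, and therefore $c\sigma/2\le8\varepsilon/c$.

(v)⇒(iv). Let $w\perp h$ and $\|w\|=1$, and choose $e\in J(w)$ with $\langle h,e\rangle=0$. For $t>0$ put $\psi(t)=\|w+th\|-1\ge0$, and let $g_t$ be a norming functional of $w+th$. Condition (1.4), applied to $(w+th)/\|w+th\|$ and $w$, gives
$$t\langle h,g_t\rangle-\psi(t)=1-\langle w,g_t\rangle\le K\Big(1-\frac1{1+\psi(t)}\Big).$$
Consequently
$$t\langle h,g_t\rangle\le(K+1)\psi(t).\tag{3.4}$$

Suppose that (iv) fails for $c=1/(K(K+1))$. After rescaling, we find $w,h$ as above and $L>1/c$ such that
$$\|w-h\|=\|w+Lh\|=1+\delta>1.$$
Put $x=(w-h)/(1+\delta)$ and $y=(w+Lh)/(1+\delta)$, and take $f\in J(x)$. Now (1.4) reads $\langle x-y,f\rangle\le K\langle y-x,g_L\rangle$. Since $y-x$ is a positive multiple of $h$, this and (3.4) give
$$\delta\le-\langle h,f\rangle\le K\langle h,g_L\rangle\le K(K+1)\delta/L<\delta,$$
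a contradiction.

It remains to prove the last assertion. In (3.4) take $\|h\|=1$. Since $\psi'(t)=\langle h,g_t\rangle$ almost everywhere, $\psi(t)/t^{K+1}$ is nonincreasing. As $\psi(3)\ge1$, we get
$$\psi(t)\ge(t/3)^{K+1},\qquad0<t\le3.$$
Let $x,y$ be unit vectors with $\|x-y\|\ge\varepsilon>0$, and let $m\in[x,y]$ minimize the norm on the line through them. One endpoint is at distance at least $\varepsilon/2$ from $m$, so
$$\|m\|\big(1+(\varepsilon/6)^{K+1}\big)\le1.$$
By convexity, $\|(x+y)/2\|\le(1+\|m\|)/2\le1-\frac14(\varepsilon/6)^{K+1}$. Thus $E$ is uniformly convex, and in particular reflexive. In a reflexive space, (1.4) is the same condition for $E$ and for $E^*$. Hence $E^*$ is uniformly convex too, and $E$ is uniformly smooth. □

**Remark 3.4.** The converse of the last assertion is false. Give $\mathbb R^2$ the norm of Day–James type
$$\|(\xi,\eta)\|=\begin{cases}(\xi^2+\eta^2)^{1/2},&\xi\eta\ge0,\\(\xi^4+\eta^4)^{1/4},&\xi\eta\le0.\end{cases}$$
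This plane is uniformly convex and uniformly smooth, so the convergence theorem of [18] applies to it. However, for every $c>0$, condition (iv) fails with $w=(1,0)$, $h=(0,-t)$ and small $t>0$. By (3.2), no pair $(\alpha,\beta)$ with $\alpha<1$ is reducible on this plane.

**Corollary 3.5.** *We have $\alpha_*(E^*)=\alpha_*(E)$. If $F$ is a closed subspace or a quotient of $E$, then $\alpha_*(F)\le\alpha_*(E)$.*

*Proof.* If either $\alpha_*(E)$ or $\alpha_*(E^*)$ is less than $1$, then $E$ is reflexive by Theorem 3.3. By Lemma 3.2, reducibility can be tested on linear resolvents, so Lemma 3.1(c) gives the equality. Condition (3.1) passes to subspaces, and the statement for quotients follows by duality. □

We next decide when the weight $\alpha$ can be dispensed with.

**Theorem 3.6.** *Let $\dim E\ge3$ and fix $\beta\in(0,1)$. Then $(0,\beta)$ is reducible if and only if $E$ is a Hilbert space. In particular, $\alpha_*(E)=0$ if and only if $E$ is a Hilbert space.*

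*Proof.* In a Hilbert space each $S(z)$ is a ball, so (3.1) holds with $\alpha=0$.

Conversely, let $(0,\beta)$ be reducible. By (3.2) and Theorem 3.3, $E$ is strictly convex, and $J$ is single-valued and continuous. Fix $z\ne0$. The closed set $S(z)$ is stable under $(a,b)\mapsto\beta a+(1-\beta)b$, so it is convex. By Lemma 2.1, the cone it generates is
$$\{0\}\cup\{u:\langle z,Ju\rangle>0\}.$$
If $\langle z,Ju\rangle=0$, then strict convexity gives $\langle z,J(u+tz)\rangle>0$ for all $t>0$. The closure of the cone is therefore $D=\{u:\langle z,Ju\rangle\ge0\}$, and $D$ is a convex cone. It follows that
$$\{u:u\perp z\}=D\cap(-D)$$
is a linear subspace. Lemma 2.3 completes the proof. □

**Remark 3.7.** The restriction on the dimension is needed. For a smooth norm on $\mathbb R^2$, let $u(t)$ be the unit vector with polar angle $t$. Then $S(z)$ is the union of the segments from $0$ to the points of the closed curve $t\mapsto\langle z,Ju(t)\rangle u(t)$, $0\le t\le\pi$. This curve passes through $0$, and for the Euclidean norm it is a regularly parametrized circle. If the norm is sufficiently $C^3$-close to the Euclidean norm on the unit circle, the curve remains simple and positively curved for all unit vectors $z$. Then every $S(z)$ is convex, and $\alpha_*=0$.

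We turn to $L^p$. For $p>2$ put
$$\varphi(t)=(1-t)|t|^{p-2}t,\qquad\text{so that}\qquad\varphi'(t)=|t|^{p-2}(p-1-pt).$$
Let $t_1=1-2/p$. The derivative $\varphi'$ decreases from $+\infty$ to $0$ on $(-\infty,0]$, increases to $t_1^{p-2}$ on $[0,t_1]$, and then decreases to $-\infty$. So for $0<k<t_1^{p-2}$ the equation $\varphi'=k$ has three roots, and they satisfy
$$t_-<0<t_0<t_1<t_+<1.$$
The integral $\int_{t_-}^{t_+}(\varphi'-k)\,dt$ is continuous and strictly decreasing in $k$, and it changes sign. Fix the value of $k$ at which it vanishes.

The graph of $\varphi$ then has a common tangent $\ell$ at $t_-$ and $t_+$, of slope $k$. The gap $d=\ell-\varphi$ is nonnegative. It attains its maximum over $[t_-,t_+]$ at $t_0$, and it increases on $[t_+,\infty)$. In particular $\ell(1)=d(1)>0$. Define
$$\alpha_p=\frac{\ell(t_0)-\varphi(t_0)}{\ell(1)}\quad(p>2),\qquad\alpha_2=0,\qquad\alpha_p=\alpha_{p/(p-1)}\quad(1<p<2).$$

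**Theorem 3.8.** *Let $1<p<\infty$, and let $E$ be a real $L^p$ space of dimension at least two. Then $\alpha_*(E)=\alpha_p<1$. For $\alpha_p\le\alpha\le1$, the mapping*
$$\alpha I+(1-\alpha)\sum_{i=1}^n\beta_iR_i\tag{3.5}$$
*is a resolvent for every finite family of resolvents $R_i$ and all convex weights $\beta_i$. Moreover,*
$$\alpha_4=\alpha_{4/3}=\frac14,\qquad 1-\alpha_p\sim\frac{\log p}{2p}\quad(p\to\infty).$$

*Proof.* The case $p=2$ is clear. Let $p>2$. By Lemma 2.1,
$$w\in S(z)\iff\int G(z,w)\ge0,\qquad G(z,w)=(z-w)|w|^{p-2}w.\tag{3.6}$$
For real numbers $z\ne0$ and $w$, we have $G(z,w)=|z|^p\varphi(w/z)$.

Write $v_\alpha(t)=\alpha+(1-\alpha)t$. Since $v_\alpha(t)-t=\alpha(1-t)$ and $t\mapsto|t|^{p-2}t$ is increasing,
$$\varphi(v_\alpha(t))\ge(1-\alpha)\varphi(t)\qquad(t\in\mathbb R,\ 0\le\alpha\le1).\tag{3.7}$$
Since $\ell$ is affine,
$$\varphi(v_\alpha(t))-(1-\alpha)\ell(t)=\alpha\ell(1)-d(v_\alpha(t)).\tag{3.8}$$
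At the points of tangency these two relations give
$$d(v_\alpha(t_\pm))\le\alpha\ell(1).\tag{3.9}$$
Define $\gamma\in(0,1)$ by $v_\gamma(t_-)=t_0$. Then (3.9) shows that $\alpha_p\le\gamma<1$.

*Sufficiency.* Let $\alpha\ge\alpha_p$. Let $\widehat\varphi$ equal $\ell$ on $[t_-,t_+]$ and $\varphi$ elsewhere. This function is concave, and $\widehat\varphi\ge\varphi$. We claim that
$$\varphi(v_\alpha(t))\ge(1-\alpha)\widehat\varphi(t)\qquad(t\in\mathbb R).\tag{3.10}$$
Outside $[t_-,t_+]$ this is (3.7). For $t\in[t_-,t_+]$, the point $v=v_\alpha(t)$ lies in $[t_-,v_\alpha(t_+)]$. If $v\le t_+$, then $d(v)\le d(t_0)\le\alpha\ell(1)$. If $v>t_+$, then $d(v)\le d(v_\alpha(t_+))\le\alpha\ell(1)$ by (3.9). In both cases (3.8) gives (3.10).

By (3.10), the concavity of $\widehat\varphi$ and homogeneity,
$$G\Big(z,\ \alpha z+(1-\alpha)\sum_i\beta_ia_i\Big)\ge(1-\alpha)\sum_i\beta_iG(z,a_i)$$
for all real $a_i$ and $z\neq0$. By continuity this holds for $z=0$ too. Apply it pointwise to the functions $z=x-y$ and $a_i=R_ix-R_iy$, and integrate. By (3.6) and Lemma 2.2, the mapping (3.5) is a resolvent.

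*Necessity.* Let $0\le\alpha<\alpha_p$. Since $\alpha<\gamma$, we have $v_\alpha(t_-)<t_0<v_\alpha(t_+)$. Hence $t_0=v_\alpha(t)$ for some $t=\beta t_-+(1-\beta)t_+$ with $\beta\in(0,1)$. By (3.8), there is $\eta>0$ such that
$$\varphi(t_0)<(1-\alpha)(\ell(t)-\eta).\tag{3.11}$$
The space $E$ contains two-dimensional $\ell^p$ isometrically. In that plane take
$$z=(1,\varepsilon),\qquad a_\pm=\big(1+\varepsilon^p(\varphi(t_\pm)-\eta),\ \varepsilon t_\pm\big).$$
A point $(u_1,\varepsilon u_2)$ belongs to $S(z)$ exactly when $\varphi(u_1)+\varepsilon^p\varphi(u_2)\ge0$. Since $\varphi(1)=0$ and $\varphi'(1)=-1$, this expression equals $\varepsilon^p(\eta+o(1))$ at $a_\pm$ as $\varepsilon\downarrow0$. At the point
$$\alpha z+(1-\alpha)[\beta a_-+(1-\beta)a_+]=\big(1+\varepsilon^p(1-\alpha)(\ell(t)-\eta),\ \varepsilon t_0\big)$$
it equals
$$\varepsilon^p\big(\varphi(t_0)-(1-\alpha)(\ell(t)-\eta)+o(1)\big).$$
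By (3.11), condition (3.1) fails for small $\varepsilon$. Thus $\alpha_*(E)=\alpha_p$.

*The case $p<2$.* Corollary 3.5 gives the threshold. To treat (3.5), fix $x,y$ and choose linear resolvents $P_i$ with $P_i(x-y)=R_ix-R_iy$. By Lemma 3.1(c) and the case already proved, $\alpha I+(1-\alpha)\sum\beta_iP_i^*$ is a resolvent on $E^*$. Its adjoint is then a resolvent on $E$. Evaluating that adjoint at $x-y$ verifies the condition of Lemma 2.2 for (3.5).

*The values.* For $p=4$ we have
$$\frac t8+\frac1{64}-(t^3-t^4)=\Big(t^2-\frac t2-\frac18\Big)^2 .$$
Hence $\ell(t)=t/8+1/64$ and $t_0=1/4$, so $\alpha_4=(3/16)^2/(3/8)^2=1/4$.

Now let $p\to\infty$, and put $M=\max\varphi=\varphi(1-1/p)\asymp1/p$. Since $k<1<\varphi'(-1)$, we have $t_->-1$. Using $\ell(0)\ge0$ and $\ell(t_-)<0$, we get
$$kt_+\le\ell(t_+)\le M\le\ell(1)\le2k.$$
Thus $k\asymp1/p$, and the equation $\varphi'(t_-)=k$ gives $t_-\to-1$.

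For fixed $\sigma>0$ we have $\varphi'(1-\sigma p^{-1}\log p)=p^{-\sigma+o(1)}$. As $\varphi'$ increases on $[0,t_1]$, it follows that $1-t_0\sim p^{-1}\log p$. Finally, $\varphi(t)=kt(1-t)/(p-1-pt)$ at each root of $\varphi'=k$. Therefore $\varphi(t_0)=o(k(1-t_0))$ and $\varphi(t_-)=o(k)$, and
$$1-\alpha_p=\frac{\varphi(t_0)+k(1-t_0)}{\varphi(t_-)+k(1-t_-)}\sim\frac{\log p}{2p}.\qquad\square$$

The pointwise argument above is special to $L^p$. For a much wider class of spaces, (1.4) follows from a fact about bounded analytic functions.

**Lemma 3.9.** *Let $u,v$ be analytic functions on the unit disc, bounded in modulus by $1$. Suppose that their boundary values satisfy $u=\bar v$ on a set $\Gamma$ of normalized measure at least $\theta>0$. Then*
$$1-\operatorname{Re}u(0)\le\big(2+8\theta^{-3}\big)\big(1-\operatorname{Re}v(0)\big).$$

*Proof.* If one function is a unimodular constant, then by boundary uniqueness the other is its conjugate, and the claim is clear. Otherwise, for $|\omega|=1$, both $1-\bar\omega u$ and $1-\omega v$ have positive real part in the disc. Using principal branches, put
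$$W=(1-\omega v)^{1/3}(1-\bar\omega u)^{-1/3}.$$
Then $|\arg W|\le\pi/3$, and $|W|=1$ almost everywhere on $\Gamma$. The positive harmonic function $\operatorname{Re}W$ thus has boundary values at least $1/2$ almost everywhere on $\Gamma$. By Fatou's lemma, $|W(0)|\ge\theta/2$.

With $a=u(0)$, $b=\overline{v(0)}$ and $M=8\theta^{-3}$, this says that $|\omega-a|\le M|\omega-b|$. Choose $\omega$ so that $b=|b|\omega$. Then
$$|a-b|\le(M+1)(1-|b|)\le(M+1)(1-\operatorname{Re}b),$$
and the claim follows. □

**Theorem 3.10.** *For every $\theta\in(0,1]$ there is $\tau_\theta>0$ such that $\alpha_*(E)\le1-\tau_\theta$ whenever $E$ is a quotient of a subspace of an ultraproduct of $\theta$-Hilbertian spaces.*

*Proof.* First let $E$ be $\theta$-Euclidean, and let $\Gamma$ be the set on which the boundary norms are Hilbert norms. Take unit vectors $x,y$. Their real norming functionals are the real parts of complex functionals $f,g$ of norm one with $\langle x,f\rangle=\langle y,g\rangle=1$. By Lemma 2.4, there are Smirnov class functions $F_x,F_y,F_f,F_g$ which take the values $x,y,f,g$ at $0$ and whose boundary norms, or dual norms, are at most one.

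By Smirnov's maximum principle, the pairing of $F_x$ or $F_y$ with $F_f$ or $F_g$ is bounded by $1$ in the disc. Since $\langle F_x,F_f\rangle$ and $\langle F_y,F_g\rangle$ equal $1$ at the origin, they are identically $1$. For almost every $\zeta\in\Gamma$, the functionals $F_f(\zeta)$ and $F_g(\zeta)$ are therefore the inner products with $F_x(\zeta)$ and $F_y(\zeta)$. Consequently
$$u=\langle F_y,F_f\rangle\quad\text{and}\quad v=\langle F_x,F_g\rangle$$
are complex conjugates almost everywhere on $\Gamma$. Lemma 3.9 gives (1.4) with $K=2+8\theta^{-3}$. By the proof of Theorem 3.3, property (3.3) holds with $\tau_\theta=1/(K^2+K+1)$.

Property (3.3) passes to ultraproducts with the same constant. Indeed, vectors with $\|y\|\le\|x\|$ have representatives with $\|y_i\|\le\|x_i\|$ for every $i$. Since (3.3) implies $\alpha_*\le1-\tau_\theta$, Corollary 3.5 finishes the proof. □

For example, the Schatten classes $S_p$, $1<p<\infty$, have $\alpha_*<1$ in their usual norms. They embed isometrically in ultraproducts of the matrix spaces $S_p^n$, which are $\theta$-Euclidean with $\theta=2\min\{1/p,1-1/p\}$. Combining Theorem 3.10 with Lemma 2.5 gives a renorming result.

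**Corollary 3.11.** *Suppose that the complexification $X$ of $E$ satisfies $\Delta_X(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma>0$. Then $E$ has an equivalent norm for which the statements of Theorem 3.3 hold.*

By [14, 15], this covers all superreflexive Banach function lattices. Theorem 3.3 shows that superreflexivity is necessary for such a renorming. We do not know whether it is sufficient.

We end by stating what the threshold means for the algorithm.

**Corollary 3.12.** (a) *Let $A,B$ be m-accretive, with $Z=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$. Suppose that $\alpha_*(E)\le\alpha_n<1$, $0<\beta_n<1$ and $r_n,s_n>0$. Then there are m-accretive operators $C_n$ with $C_n^{-1}(0)=Z$ such that every sequence generated by (1.2) satisfies*
$$x_{n+1}=J_1^{C_n}x_n.$$
*If the parameters are constant, then so is $C_n$, and (1.2) is the proximal point algorithm for one operator.*

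(b) *Let $0\le\alpha<\alpha_*(E)$ and $r,s>0$. Then there are $\beta\in(0,1)$, bounded linear m-accretive operators $A,B$, and a point $x_0$ with the following property. The first iterate $x_1$ of (1.2), with these parameters, differs from $J_\lambda^Cx_0$ for every $\lambda>0$ and every m-accretive $C$ whose zeros include the common zeros of $A$ and $B$.*

*Proof.* (a) Let $T_n$ be the mapping (1.3) used at step $n$, and put $C_n=T_n^{-1}-I$. This operator is m-accretive by the definition of $\alpha_*(E)$. The space is uniformly convex by Theorem 3.3, so the fixed point set of $T_n$ is $Z$ by [18, Lemma 3.1].

(b) Choose $\beta$ so that $(\alpha,\beta)$ is not reducible, and take $A$, $B$ and $x_0=z$ from Lemma 3.2. Any $C$ as in the statement has $0\in C0$. Hence $J_\lambda^Cx_0\in S(x_0)$, whereas $x_1\notin S(x_0)$. □

## References

[1] J. B. Baillon, R. E. Bruck and S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math. **4** (1978), 1–9.

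[2] V. Barbu, *Nonlinear Semigroups and Differential Equations in Banach Spaces*, Noordhoff, 1976.

[3] S. Bartz, H. H. Bauschke, S. M. Moffat and X. Wang, *The resolvent average of monotone operators: dominant and recessive properties*, SIAM J. Optim. **26** (2016), 602–634.

[4] H. H. Bauschke, J. Bolte and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res. **42** (2017), 330–348.

[5] H. H. Bauschke, S. M. Moffat and X. Wang, *Near equality, near convexity, sums of maximally monotone operators, and averages of firmly nonexpansive mappings*, Math. Program. **139** (2013), 55–70.

[6] R. E. Bruck, *Nonexpansive projections on subsets of Banach spaces*, Pacific J. Math. **47** (1973), 341–355.

[7] R. E. Bruck and S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math. **3** (1977), 459–470.

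[8] R. R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher and G. Weiss, *The complex method for interpolation of operators acting on families of Banach spaces*, in: Euclidean Harmonic Analysis, Lecture Notes in Math. 779, Springer, 1980, pp. 123–153.

[9] M. Daher, *Homéomorphismes uniformes entre les sphères unité des espaces d'interpolation*, Canad. Math. Bull. **38** (1995), 286–294.

[10] L. Forzani and D. Maldonado, *Properties of the solutions to the Monge–Ampère equation*, Nonlinear Anal. **57** (2004), 815–829.

[11] R. C. James, *Orthogonality and linear functionals in normed linear spaces*, Trans. Amer. Math. Soc. **61** (1947), 265–292.

[12] R. C. James, *Inner products in normed linear spaces*, Bull. Amer. Math. Soc. **53** (1947), 559–564.

[13] T. Kato, *Nonlinear semigroups and evolution equations*, J. Math. Soc. Japan **19** (1967), 508–520.

[14] G. Pisier, *Some applications of the complex interpolation method to Banach lattices*, J. Analyse Math. **35** (1979), 264–281.

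[15] G. Pisier, *Complex interpolation between Hilbert, Banach and operator spaces*, Mem. Amer. Math. Soc. **208** (2010), no. 978.

[16] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[17] X. Wang and H. H. Bauschke, *Compositions and averages of two resolvents: relative geometry of fixed points sets and a partial answer to a question by C. Byrne*, Nonlinear Anal. **74** (2011), 4550–4572.

[18] Y.-H. Wang, S. Chebbi and H.-K. Xu, *Weak convergence of iterative methods for two accretive operators in Banach spaces*, J. Nonlinear Convex Anal. **16** (2015), 1937–1947.

[19] H. Zegeye and N. Shahzad, *Strong convergence theorems for a common zero of a finite family of m-accretive mappings*, Nonlinear Anal. **66** (2007), 1161–1169.
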